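# A Two-Point Proof of the Limit Law for the Two-Graph Guided Multi-task Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit distribution of the two-graph guided multi-task lasso was derived by Chen et al. (2012) in fixed dimension, for a positive definite limiting Gram matrix and tuning parameters of order at most $\sqrt n$. Their proof, like the standard proofs for other lasso-type estimators, leaves its hardest step to a theorem on minimizers of random convex functions. We give a short proof that needs no such theorem. It compares the objective at two points and uses no epi-convergence, uniform convergence or preliminary bound on the estimator. We also make explicit a condition on the signs of the edge correlations that the original proof uses tacitly. The condition is automatic for the absolute-correlation weights of Chen et al., and an example shows that for arbitrary weights the statement is false without it.

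## 1 Introduction

In expression quantitative trait loci (eQTL) mapping, many correlated traits are regressed on many correlated genetic variants. The two-graph guided multi-task lasso of Chen et al. [1] uses both kinds of correlation, by adding to the lasso one fusion penalty along a graph of traits and another along a graph of variants. The main theorem about this estimator [1, Theorem 4.1] concerns a fixed number of traits and variants. It states that, when the Gram matrix has a positive definite limit and the rescaled penalty parameters converge, the error $\sqrt n(\hat B_n-B)$ converges in distribution to the minimizer of an explicit random function $V$.

Results of this form go back to Knight and Fu [2]. They were extended to the fused lasso in [3] and to the graph-guided fused lasso in [4], and Hejný et al. [5, Theorem 2.1] treat general convex penalties. The standard argument shows that a rescaled objective $V_n$ converges to $V$ at fixed arguments, and then quotes a theorem to conclude that the minimizers converge. That theorem is an epi-convergence or argmin theorem, such as those of Geyer [6] and Kato [7]. The difficulty lies in this second step, since convergence at fixed arguments says nothing directly about a random minimizer.

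The most elementary treatment of that step known to us is due to Hjort and Pollard [8]. One lemma upgrades pointwise convergence of random convex functions to uniform convergence on compact sets. A second lemma traps the minimizer in a ball, by comparing the supremum of the approximation error over the ball with the growth of the approximating function on its boundary.

For the present estimator both lemmas can be avoided. Replacing the penalty by its first-order expansion at $B$ causes an error that is *nonnegative everywhere* and *zero near $B$*. We compare the objective at the estimator with its value at a candidate, obtained by solving the limit problem with the observed noise. At the estimator we need only a lower bound on the penalty, so its location does not matter. At the candidate the expansion is exact with probability tending to one. The penalty terms then cancel against the optimality condition of the candidate, and the Cauchy–Schwarz inequality bounds the distance between the two points. The convergence of $V_n$ is never needed, and the only general limit theorems used are the continuous mapping theorem and Slutsky's lemma in Euclidean space.

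The ingredients are classical. Comparing an objective at two points is the "basic inequality" of lasso theory [9, Chapter 6]. The stability of minimizers under quadratic growth and Lipschitz perturbation is standard in optimization [10, Section 4.4], and Step 1 of our proof is the usual argument that a proximal map is Lipschitz [11]. Approximating an estimator by the minimizer of a simpler criterion with the same noise term is the strategy of [8]. Closest in method are Bellec and Kuchibhotla [12], who do this for high-dimensional penalized estimators while keeping the penalty unchanged. The local structure of polyhedral penalties is used in [5] to study selected patterns once the limit law is known. Our contribution is to combine these ideas with the sign of the expansion error, so that they give the limit law directly.

Section 2 fixes the model and Section 3 states the theorem. Section 4 examines the condition on signs, and Section 5 concludes. Complete proofs are in the appendix.

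## 2 Model

We observe $K$ traits and $J$ variants on $n$ subjects, related by
$$Y=XB+E. \tag{1}$$
Here $X$ is a nonrandom $n\times J$ matrix, $B\in\mathbb R^{J\times K}$, and the entries of $E$ are independent $N(0,\sigma^2)$ variables. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm.

Let $E_1$ and $E_2$ be the edge sets of the label graph and the feature graph. Each edge $e$ carries a weight $w_n(e)\ge0$ and the correlation $r_e$ between its endpoints. The weights may be constants or may depend on the data. The choice made in [1] is $w_n(e)=|r_e|$. Given $\lambda,\gamma_1,\gamma_2\ge0$, the estimator $\hat B_n$ minimizes, over $M\in\mathbb R^{J\times K}$,
$$
\begin{aligned}
\|Y-XM\|^2+\lambda\sum_{j,k}|M_{jk}|
&+\gamma_1\sum_{e=(m,l)\in E_1}w_n(e)\sum_{j}|M_{jm}-\operatorname{sign}(r_e)M_{jl}|\\
&+\gamma_2\sum_{e=(f,g)\in E_2}w_n(e)\sum_{k}|M_{fk}-\operatorname{sign}(r_e)M_{gk}|.
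\end{aligned}\tag{2}
$$
The minimizer is unique when $X^TX$ is positive definite.

Every penalty term is a weighted absolute value of a linear form. Numbering the terms by $a$, we write (2) as
$$\|Y-XM\|^2+\sqrt n\,p_n(M),\qquad p_n(M)=\sum_a\theta_{n,a}|\ell_{n,a}(M)|, \tag{3}$$
with the following coefficients and forms.

| Term $a$ | $\theta_{n,a}$ | $\ell_{n,a}(M)$ |
|---|---|---|
| entry $(j,k)$ | $\lambda/\sqrt n$ | $M_{jk}$ |
| edge $e=(m,l)\in E_1$, row $j$ | $\gamma_1w_n(e)/\sqrt n$ | $M_{jm}-\operatorname{sign}(r_e)M_{jl}$ |
| edge $e=(f,g)\in E_2$, column $k$ | $\gamma_2w_n(e)/\sqrt n$ | $M_{fk}-\operatorname{sign}(r_e)M_{gk}$ |

Whatever the signs, each form is at most $2\|M\|$ in absolute value.

## 3 Asymptotic Properties

Let $n\to\infty$ with $J$, $K$, $B$ and the two graphs fixed. The tuning parameters and correlations may depend on $n$. The hypotheses of [1], with data-dependent weights allowed, are as follows.

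**(A)** $C_n:=n^{-1}X^TX\to C$ with $C$ positive definite, $\lambda/\sqrt n\to\lambda_0$, and $\gamma_i/\sqrt n\to\gamma_{0i}$ for $i=1,2$. On every edge, $r_e\xrightarrow{P}c_e$ and $w_n(e)\xrightarrow{P}w(e)$ for constants $c_e$ and $w(e)$.

The proof in [1] also replaces $\operatorname{sign}(r_e)$ by $\operatorname{sign}(c_e)$ in the limit. We require this only on edges that contribute to the limit.

**(S)** If $e\in E_i$ and $\gamma_{0i}w(e)>0$, then $P(\operatorname{sign}(r_e)=\operatorname{sign}(c_e))\to1$.

On an edge with $c_e\ne0$, this follows from (A). For the weights $w_n(e)=|r_e|$, an edge with $c_e=0$ has $w(e)=0$, so **with these weights (S) is no additional assumption**. Section 4 shows that it cannot be dropped for arbitrary weights.

Define $\theta_a$ and $\ell_a$ from the table by substituting $\lambda_0,\gamma_{0i},w(e),c_e$ for $\lambda/\sqrt n,\gamma_i/\sqrt n,w_n(e),r_e$. Put
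$$
\phi(b,u)=u\operatorname{sign}(b)\,\mathbb I(b\ne0)+|u|\,\mathbb I(b=0),\qquad
q(U)=\sum_a\theta_a\,\phi\big(\ell_a(B),\ell_a(U)\big). \tag{4}
$$

**Theorem 3.1.** *Under (A) and (S),*
$$\sqrt n(\hat B_n-B)\xrightarrow{d}\arg\min(V),$$
*where*
$$V(U)=\langle U,CU\rangle-2\langle W,U\rangle+q(U),\qquad U\in\mathbb R^{J\times K}, \tag{5}$$
*and the columns of $W$ are independent $N(\mathbf 0,\sigma^2C)$ vectors.*

Writing out the three kinds of terms in $q$ turns (5) into formula (13) of [1]. The proof is in the appendix. It uses the distribution of the data only through (A), (S) and the convergence $n^{-1/2}X^TE\xrightarrow{d}W$. It therefore also applies to non-Gaussian noise, and to random designs with $C_n\xrightarrow{P}C$, whenever that convergence holds.

With weaker penalties we recover [1, Corollary 4.2].

**Corollary 3.2.** *Assume (A) and $\max\{\lambda,\gamma_1,\gamma_2\}=o(\sqrt n)$. Then $\sqrt n(\hat B_n-B)\xrightarrow{d}C^{-1}W$. In particular, $\hat B_n$ is $\sqrt n$-consistent.*

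## 4 The Sign Condition

The same proof describes the estimator when (S) fails. For a vector $s$ assigning a sign in $\{-1,0,1\}$ to each edge, let $T^s(Z)$ be the minimizer of (5) with $W$ replaced by $Z$ and $\operatorname{sign}(c_e)$ replaced by $s_e$. Let $s_n=(\operatorname{sign}(r_e))_e$ be the vector of observed signs.

**Proposition 4.1.** *Under (A) alone,*
$$\sqrt n(\hat B_n-B)-T^{s_n}(n^{-1/2}X^TE)\xrightarrow{P}0.$$

If the observed signs keep changing, there may be no limit law. Take $K=1$, $J=2$, $B=(1,0)^T$, $\lambda=\gamma_1=0$ and $\gamma_2=\sqrt n$. Let the only edge be $e=(1,2)\in E_2$, with weight $1$. For $n\ge3$, choose the two columns of $X$ to be centered, of squared length $n$, and with correlation $r_e=(-1)^n/n$. Then (A) holds with $C=I$ and $c_e=0$.

With sign $s$ on the edge, $q(U)=u_1-su_2$, and hence $T^s(Z)=Z+\frac12(-1,s)^T$. By Proposition 4.1, the law of $\sqrt n(\hat B_n-B)$ tends to
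$$N\big((-\tfrac12,\tfrac12)^T,\sigma^2I\big)\ \text{ along even } n,\qquad
N\big((-\tfrac12,-\tfrac12)^T,\sigma^2I\big)\ \text{ along odd } n.$$
Thus, for arbitrary weights, Theorem 4.1 of [1] needs a condition such as (S).

## 5 Conclusions

Under (A) and (S), the limit law of the two-graph guided multi-task lasso follows from one comparison of objective values. The comparison also gives the explicit remainder bound (9) below. The argument relies on the quadratic loss and on the penalty being a finite weighted sum of absolute values of linear forms. The graphs play no other role, so it applies equally to the lasso and the fused lasso in the same fixed-dimensional regime.

## Appendix: proofs

### Proof of Theorem 3.1

*Step 1: the limit problem.* The function $q$ is convex and $|q|$ grows at most linearly. So for each $Z\in\mathbb R^{J\times K}$, the function $\langle U,CU\rangle-2\langle Z,U\rangle+q(U)$ is strictly convex and tends to infinity with $\|U\|$. Let $T(Z)$ be its unique minimizer. In particular $\arg\min(V)=T(W)$.

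Let $U=T(Z)$ and let $U'$ be arbitrary. Compare the values at $U$ and at $(1-t)U+tU'$, bounding $q$ at the latter point by $(1-t)q(U)+tq(U')$. Dividing by $t$ and letting $t\downarrow0$ gives
$$q(U')-q(U)\ge2\langle Z-CU,\,U'-U\rangle. \tag{6}$$
If $U'=T(Z')$, adding (6) to the same inequality with the roles exchanged gives
$$\langle U'-U,\,C(U'-U)\rangle\le\langle Z'-Z,\,U'-U\rangle.$$
Since $C$ is positive definite, $T$ is Lipschitz.

*Step 2: the two-point comparison.* Put $W_n=n^{-1/2}X^TE$. Substituting $M=B+U/\sqrt n$ in (3) shows that $\hat U=\sqrt n(\hat B_n-B)$ minimizes
$$F_n(U)=\langle U,C_nU\rangle-2\langle W_n,U\rangle+p_n(\sqrt nB+U).$$
We compare $\hat U$ with $U^*=T(W_n)$. Write
$$H=\hat U-U^*,\qquad \delta_n=2\sum_a|\theta_{n,a}-\theta_a|,\qquad \rho=\tfrac12\min\{|\ell_a(B)|:\ell_a(B)\ne0\},$$
where $\min\emptyset=\infty$. We work on the event
$$\Omega_n=\big\{\|U^*\|\le\rho\sqrt n,\ \text{ and }\ \ell_{n,a}=\ell_a\text{ whenever }\theta_a>0\big\}.$$

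For real $b$ and $u$,
$$|b+u|\ge|b|+\phi(b,u),\qquad\text{with equality if } b=0 \text{ or } |u|\le|b|. \tag{7}$$
Indeed, for $b\neq0$ the right side equals $\operatorname{sign}(b)(b+u)$. Take $b=\sqrt n\,\ell_a(B)$, and note that $\phi$ depends on $b$ only through its sign. The inequality in (7) holds at $u=\ell_a(\hat U)$. Equality holds at $u=\ell_a(U^*)$, because $|\ell_a(U^*)|\le2\rho\sqrt n$.

Subtract these two relations and sum with weights $\theta_a$. On $\Omega_n$, the function $\sum_a\theta_a|\ell_a|$ differs from $p_n$ by $\sum_a(\theta_{n,a}-\theta_a)|\ell_{n,a}|$, which is $\delta_n$-Lipschitz. Therefore
$$p_n(\sqrt nB+\hat U)-p_n(\sqrt nB+U^*)\ge q(\hat U)-q(U^*)-\delta_n\|H\|. \tag{8}$$
Using (8), and then (6) with $Z=W_n$ and $U'=\hat U$, we get
$$
\begin{aligned}
0&\ge F_n(\hat U)-F_n(U^*)\\
&\ge\langle H,C_nH\rangle+2\langle C_nU^*-W_n,H\rangle+q(\hat U)-q(U^*)-\delta_n\|H\|\\
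&\ge\langle H,C_nH\rangle+2\langle(C_n-C)U^*,H\rangle-\delta_n\|H\|.
\end{aligned}
$$
Let $\mu_n$ be the smallest eigenvalue of $C_n$. By the Cauchy–Schwarz inequality,
$$\mu_n\big\|\sqrt n(\hat B_n-B)-T(W_n)\big\|\le2\|(C_n-C)T(W_n)\|+\delta_n\qquad\text{on }\Omega_n. \tag{9}$$

*Step 3: the limit.* The columns of $W_n$ are independent $N(\mathbf 0,\sigma^2C_n)$ vectors, so $W_n\xrightarrow{d}W$. Since $T$ is continuous, $T(W_n)\xrightarrow{d}T(W)$. In particular $T(W_n)$ is bounded in probability, which together with (S) gives $P(\Omega_n)\to1$. By (A), the right side of (9) tends to zero in probability and $\mu_n$ has a positive limit. Hence $\sqrt n(\hat B_n-B)-T(W_n)\xrightarrow{P}0$, and Slutsky's lemma gives the theorem. $\square$

### Proof of Corollary 3.2

Here $\lambda_0=\gamma_{01}=\gamma_{02}=0$. So (S) is vacuous, $q=0$, and the minimizer of (5) is $C^{-1}W$. $\square$

### Proof of Proposition 4.1

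Steps 1 and 2 are deterministic and hold with any sign vector $s$ in place of $(\operatorname{sign}(c_e))_e$. They give a Lipschitz map $T^s$ and a radius $\rho^s>0$. For $s=s_n$, the requirement $\ell_{n,a}=\ell_a$ holds by definition. So (9) holds with $T^{s_n}$ in place of $T$ whenever
$$\max_s\|T^s(W_n)\|\le\sqrt n\,\min_s\rho^s.$$
There are finitely many sign vectors, so the maximum is bounded in probability and the minimum is positive. The displayed event therefore has probability tending to one. As in Step 3, the right side of (9) tends to zero in probability and $\mu_n$ has a positive limit, which proves the claim. $\square$
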